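# STRONGLY MONOTONE CONVEX SCALARIZATION FOR POLYTOPES IN POLYNOMIAL TIME AND SET-VALUED KY FAN MINIMAX INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a pointed closed convex cone in $\mathbb R^d$ with nonempty interior, we construct a scalarizing function for compact convex sets which is convex under Minkowski combinations and increases under every strict improvement in the upper set-relation. Given a membership oracle for the cone, it can be evaluated on polytopes given by vertices, in polynomial time with $d$ as part of the input, accurately enough to detect exponentially small improvements. A concave counterpart is obtained for polyhedral lower sets given by inequalities. As an application, for bilinear polytope-valued maps on a simplex and the componentwise order, finding an approximately efficient (rather than weakly efficient) solution of the Ky Fan inequality is polynomial-time equivalent to the scalar problem.

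*Mathematics Subject Classification.* 49J53, 90C29, 52B55, 68Q25.

*Key words and phrases.* Set-relation, nonlinear scalarization, strong monotonicity, Ky Fan minimax inequality, PPAD.

## 1. Introduction

The minimax inequality of Ky Fan [7] underlies many existence theorems for equilibria. Georgiev and Tanaka [9] extend it to set-valued maps by scalarization. In [17], Kuwano, Tanaka and Yamada derive four set-valued versions from twelve unified scalarizing functions, which build on the set-relations of [16] and the functions of [10, 12]. Related work includes [13, 22]. The method succeeds because these functions are monotone and pass convexity and continuity from a set-valued map to a real-valued one.

These functions can, however, ignore an improvement which is not uniform over all criteria. Accordingly, Theorems 4.5 and 4.6 of [17], which cover concave maps, give weak solutions. To obtain efficient solutions by the same method, one needs a *strongly monotone* function, which responds to every strict improvement.

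Integration supplies such functions. One can integrate the support function, which characterizes the relations between convex sets [15]. For finite sets there are the hypervolume [24], the integral R2 indicator [23] and the magnitude indicator [5]. The difficulty is to evaluate them when the dimension varies. The volume of a polytope and the hypervolume are #P-hard to compute [4, 2]. Sampling has a cost polynomial in the reciprocal of the error, whereas a substantial improvement of a set may change an integral by an exponentially small amount.

The purpose of this paper is to show that strong monotonicity, convexity and polynomial-time evaluation are compatible. We prove three results for a pointed closed convex cone with nonempty interior.

- There is a strongly monotone **convex** scalarizing function on all compact convex sets (Theorem 3.5). Given a membership oracle for the cone, it can be computed to $L$ binary digits in polynomial time on polytopes given by vertices. Polynomially many digits detect an exponentially small improvement.
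- There is a **concave** function with the corresponding properties for polyhedral lower sets given by inequalities (Theorem 3.6).
- For the componentwise order and bilinear polytope-valued maps on a simplex, finding a $2^{-\ell}$-efficient solution of the Ky Fan inequality is polynomial-time equivalent to a PPAD-complete problem, as in the scalar case. For set optimization problems of this form it takes polynomial time (Theorem 4.4).

We know of no earlier convex or concave scalarization for sets with these properties. The guaranteed increase is exponentially small and the running time has high degree, so we make no claim of practical efficiency.

The construction computes the reference set of a unified scalarizing function from the set being evaluated. Several ingredients are classical: approximation of a convex set by adding farthest points [18], tie-breaking along the moment curve, quadratic smoothing [19], rapidly decreasing weights in place of a lexicographic order, and the translation device of [1]. The new point is that this adaptive procedure can be assembled into one function which is exactly monotone and exactly convex.

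Section 2 fixes the notation. Section 3 constructs the two scalarizing functions, and Section 4 applies them to the Ky Fan inequality.

## 2. Mathematical preliminaries

Let $C\subset\mathbb R^d$ be a pointed closed convex cone and let $k\in\operatorname{int}C$. We take $d$ linearly independent elements of the dual cone $C^*$, normalized at $k$, as coordinates. Thus we may and do assume that
$$C\subset\mathbb R^d_+,\qquad k=(1,\dots,1),\qquad \kappa k+Q\subset C,$$
where $Q:=[-1,1]^d$ and $\kappa$ is a positive integer. For $C=\mathbb R^d_+$ we take $\kappa=1$.

We write $\|\cdot\|$ for the maximum norm, $|\cdot|_1$ and $|\cdot|_2$ for the $\ell_1$ and Euclidean norms, $e_i$ for the unit vectors, and $t^-:=\max\{-t,0\}$. Logarithms have base 2. The family of nonempty compact convex subsets of $\mathbb R^d$ is denoted by $\mathcal K$.

**Definition 2.1** ([16])**.** For nonempty sets $A,B\subset\mathbb R^d$, we write $A\le_C^{(3)}B$ if $B\subset A+C$, and $A\le_C^{(5)}B$ if $A\subset B-C$.

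Note that $A\le_C^{(3)}B$ is equivalent to $-B\le_C^{(5)}-A$.

The function $\varphi(z):=\min\{t\mid tk-z\in C\}$ of [10] is sublinear and $C$-monotone, and
$$\varphi(z+tk)=\varphi(z)+t,\qquad \max_i z_i\le\varphi(z)\le\kappa\|z\|.$$
For $A,B\in\mathcal K$, the unified scalarizing function $I^{(5)}_{k,B}$ of [17] takes the value
$$I(A,B):=\min\{t\mid A\le_C^{(5)}B+tk\}=\max_{a\in A}\min_{b\in B}\varphi(a-b).$$

**Definition 2.2.** Let $j\in\{3,5\}$. A function $\Phi:\mathcal K\to\mathbb R$ is called

1. *monotone* if $A\le_C^{(j)}B$ implies $\Phi(A)\le\Phi(B)$;
2. *strongly monotone* if, moreover, this inequality is strict unless $B\le_C^{(j)}A$;
3. *translative* if $\Phi(A+tk)=\Phi(A)+t$ for all $t\in\mathbb R$;
4. *convex* if $\Phi(\lambda A+(1-\lambda)B)\le\lambda\Phi(A)+(1-\lambda)\Phi(B)$ for all $\lambda\in(0,1)$, and *concave* if $-\Phi$ is convex.

Unless stated otherwise, $j=5$. A monotone translative function is $\kappa$-Lipschitz for the Hausdorff distance induced by $\|\cdot\|$. For $V\in\mathcal K$, the function $I(\cdot,V)$ is monotone, translative and convex.

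**Definition 2.3** (see [17])**.** A set-valued map $F$ on a convex set is *type $(j)$ naturally quasi $C$-concave* if for all $y,y'$ and $\lambda\in(0,1)$ there is $\mu\in[0,1]$ with
$$\mu F(y)+(1-\mu)F(y')\le_C^{(j)}F(\lambda y+(1-\lambda)y').$$

Algorithms receive rational data in binary. They also receive $\kappa$ and may test whether a rational vector lies in $C$, so they can approximate $\varphi$ by bisection. We say that a quantity is *computable in polynomial time* if one deterministic algorithm approximates it within $2^{-L}$ in time polynomial in $L$, $d$, $\log\kappa$ and the length of the data.

We use the following consequence of the ellipsoid method [11, Section 4.3]. Suppose that a convex function on $\mathbb R^n$ is computable in polynomial time and has a known Lipschitz constant of polynomial bit length near the standard simplex. Then its minimum over the simplex, and a $2^{-L}$-optimal point, are computable in polynomial time.

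## 3. Strongly monotone scalarization for sets

An example shows why a short fixed list of linear functionals does not suffice. Let $d\ge2$, and enlarge $\operatorname{conv}\{\pm e_i\}$ by a point $\sigma/(d-1)$ with $\sigma\in\{-1,1\}^d$. The support function changes only at vectors $u$ with $\sigma_iu_i>0$ for all $i$. Hence $2^d$ functionals are needed to notice all these enlargements. We therefore let the tests depend on the set.

Fix an integer $m\ge1$ and a rational $\varepsilon\in(0,1]$. Put
$$r:=dm^2,\qquad \theta:=\frac{\varepsilon}{dr^d},\qquad \varepsilon':=\frac{\varepsilon}{3d\kappa},\qquad \eta:=\frac{\theta\varepsilon'}{d(d+1)(r+1)^d},$$
and $w_s:=\theta(s,s^2,\dots,s^d)$ for $s=1,\dots,r$. Let
$$T:=\{w_s,\ w_s+\eta k,\ w_s-\eta e_i\mid 1\le s\le r,\ 1\le i\le d\},\qquad \nu:=|T|=r(d+2).$$
Then $T\subset\mathbb R^d_+$, $|w_s|_1\le\varepsilon$, and $|w|_1\le2$ for $w\in T$.

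For $v\in\mathbb R^T$, define
$$p_s(v)_i:=\frac{v(w_s)-v(w_s-\eta e_i)}{\eta},\qquad \sigma_s(v):=\frac{v(w_s+\eta k)-v(w_s)}{\eta}-\sum_{i=1}^dp_s(v)_i,$$
$$z_s(v):=p_s(v)-\kappa\sigma_s(v)k .$$
Each map $z_s:\mathbb R^T\to\mathbb R^d$ is linear, and
$$\kappa\|z_s(v)\|\le K|v|_1,\qquad\text{where } K:=3d\kappa^2/\eta. \tag{3.1}$$

These maps recover points of a set from optimal values.

**Proposition 3.1.** *Let $A\in\mathcal K$, let $f:\mathbb R^d\to\mathbb R$ be convex, and put $v(w):=\max_{a\in A}\{f(a)+w\cdot a\}$ for $w\in T$.*

1. *For every $s$, $z_s(v)\in A-C$.*
2. *If $A=\operatorname{conv}E\subset[-1,0]^d$ with $|E|\le m$, then there are $s$ and $a\in E$ such that $f(a)\ge\max_Af-\varepsilon$ and $\varphi(a-z_s(v))\le\varepsilon$.*

*Proof.* We omit the argument $v$. Let $a$ attain $v(w_s)$. Then $v(w)\ge v(w_s)+(w-w_s)\cdot a$ for all $w\in T$. Hence $(p_s)_i\le a_i$ for every $i$, and
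$$\sigma_s\ge\sum_i\bigl(a_i-(p_s)_i\bigr)\ge\|a-p_s\|.$$
Therefore $\varphi(z_s-a)\le\kappa\|p_s-a\|-\kappa\sigma_s\le0$, which proves (1).

In (2), all maxima are attained on $E$. For $a,b\in E$, consider
$$P_{ab}(s):=f(a)-f(b)+w_s\cdot(a-b),$$
a polynomial in $s$ of degree at most $d$. If $\|a-b\|>\varepsilon'$, one of its coefficients has modulus greater than $\theta\varepsilon'$. On the other hand, if $|P_{ab}|\le d\eta$ at $d+1$ points of $\{1,\dots,r\}$, Lagrange interpolation bounds every coefficient by
$$d\eta(d+1)(r+1)^d=\theta\varepsilon'.$$
So each pair with $\|a-b\|>\varepsilon'$ satisfies $|P_{ab}(s)|\le d\eta$ for at most $d$ values of $s$. Since $r>d\binom m2$, we can fix $s$ for which this happens for no such pair.

Let $a\in E$ attain $v(w_s)$. As $|w_s|_1\le\varepsilon$, we have $f(a)\ge\max_Af-\varepsilon$. Let $w$ be $w_s+\eta k$ or $w_s-\eta e_i$, and let $b\in E$ attain $v(w)$. Then
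$$0\le P_{ab}(s)\le(w_s-w)\cdot(a-b)\le d\eta,$$
so $\|a-b\|\le\varepsilon'$. Moreover, $v(w)\le v(w_s)+(w-w_s)\cdot b$. It follows that $a_i-\varepsilon'\le(p_s)_i\le a_i$ and $\sigma_s\le2d\varepsilon'$. Thus
$$\varphi(a-z_s)\le\kappa\varepsilon'+2d\kappa\varepsilon'\le\varepsilon.\qquad\square$$

For a matrix $Z$ with columns in $\mathbb R^d$, define
$$f(a;Z):=\min_\mu\bigl\{\varphi(a-Z\mu)+\varepsilon|\mu|_2^2\bigr\}, \tag{3.2}$$
where $\mu$ ranges over the probability vectors. This is a smoothed form of $I(\{a\},\operatorname{conv}Z)$. It is convex and $C$-monotone in $a$, and $f(a+tk;Z)=f(a;Z)+t$. It does not increase when columns are added, and $f(a;Z)\le\varphi(a-z)+\varepsilon$ for each column $z$. If every column moves by at most $t$ in norm, it changes by at most $\kappa t$.

Let $\mathcal K_-:=\{A\in\mathcal K\mid A\subset-C\}$. For $A\in\mathcal K_-$, put $f_1^A:=0$ and define successively, for $j=1,\dots,m$,
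$$q_j^A(w):=\max\Bigl\{-4,\ \max_{a\in A}\{f_j^A(a)+w\cdot a\}\Bigr\}\quad(w\in T),\qquad f_{j+1}^A:=f(\cdot\,;Z_{j+1}^A). \tag{3.3}$$
Here $Z_{j+1}^A$ has the columns $z_s(q_i^A)$ for $1\le i\le j$ and $1\le s\le r$, in a fixed order and with repetitions retained.

We have $-4\le q_1^A(w)\le0$. Using a column $z_s(q_1^A)$ and (3.1), we get $f_j^A\le4\nu K+1$ on $-C$. Hence
$$|q_j^A(w)|\le R:=5\nu K .$$
Finally, put
$$H(t):=t+\frac{t^2}{4R},\qquad \beta:=\frac{\varepsilon}{20\nu^4K^3},\qquad \Psi(A):=\sum_{j=1}^m\beta^j\sum_{w\in T}H\bigl(q_j^A(w)\bigr).$$

For $j\ge2$, the term $q_j^A(w)$ need not be monotone or convex in $A$, because its reference set moves with $A$. We show that earlier terms compensate for both defects. Two elementary estimates are used. Since $1/2\le H'\le3/2$ on $[-R,R]$,
$$H(t)-H(t')\ge\tfrac12|t-t'|-2(t-t')^-\qquad(t,t'\in[-R,R]). \tag{3.4}$$
Since $\beta\le1/2$, nonnegative numbers $x_i$ satisfy
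$$\sum_{j=1}^m\beta^j\sum_{i<j}x_i\le2\beta\sum_{i=1}^m\beta^ix_i. \tag{3.5}$$

**Proposition 3.2.** *Let $A,B\in\mathcal K_-$ and $t\ge0$. If $A\le_C^{(5)}B+tk$, then*
$$\Psi(B)-\Psi(A)\ge\frac14\sum_{j=1}^m\beta^j|q_j^B-q_j^A|_1-t.$$

*Proof.* Put $\Delta_j:=q_j^B-q_j^A$. Given $a\in A$, choose $b\in B$ with $b+tk-a\in C$. By (3.1),
$$f_j^A(a)\le f_j^B(b)+t+K\sum_{i<j}|\Delta_i|_1,\qquad w\cdot a\le w\cdot b+2t.$$
Therefore $\Delta_j(w)^-\le3t+K\sum_{i<j}|\Delta_i|_1$. By (3.4) and (3.5),
$$\Psi(B)-\Psi(A)\ge\Bigl(\frac12-4\nu K\beta\Bigr)\sum_j\beta^j|\Delta_j|_1-12\nu\beta t .$$
The assertion follows from $\beta\le1/(16\nu K)$. $\square$

**Proposition 3.3.** *The function $\Psi$ is convex on $\mathcal K_-$.*

*Proof.* Let $A,B\in\mathcal K_-$ and $\lambda\in(0,1)$. Put $M:=\lambda A+(1-\lambda)B$, $\gamma:=\lambda(1-\lambda)$, and
$$\bar q_j:=\lambda q_j^A+(1-\lambda)q_j^B,\qquad D_j:=\bar q_j-q_j^M,\qquad\Delta_j:=q_j^B-q_j^A .$$
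We claim that
$$D_j(w)^-\le\rho_j:=K\sum_{i<j}|D_i|_1+\gamma\,\frac{\nu^2K^2}{4\varepsilon}\sum_{i<j}|\Delta_i|_2^2 . \tag{3.6}$$
For $j=1$, this holds because support functions respect Minkowski combinations and $\max\{-4,\cdot\}$ is convex.

Let $j\ge2$, and let $x=\lambda a+(1-\lambda)b$ with $a\in A$ and $b\in B$. Let $\mu$ and $\mu'$ be the minimizers in (3.2) for $f_j^A(a)$ and $f_j^B(b)$. Put
$$\bar\mu:=\lambda\mu+(1-\lambda)\mu',\qquad \bar Z:=\lambda Z_j^A+(1-\lambda)Z_j^B .$$
Expansion gives
$$x-\bar Z\bar\mu=\lambda(a-Z_j^A\mu)+(1-\lambda)(b-Z_j^B\mu')+\gamma(Z_j^A-Z_j^B)(\mu-\mu'),$$
$$|\bar\mu|_2^2=\lambda|\mu|_2^2+(1-\lambda)|\mu'|_2^2-\gamma|\mu-\mu'|_2^2 .$$
Apply (3.1) and the inequality $st\le\varepsilon s^2+t^2/(4\varepsilon)$ to each column. This yields
$$\varphi\bigl((Z_j^A-Z_j^B)(\mu-\mu')\bigr)\le\varepsilon|\mu-\mu'|_2^2+\frac{rK^2}{4\varepsilon}\sum_{i<j}|\Delta_i|_1^2 .$$
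Insert $\bar\mu$ in the definition of $f(x;\bar Z)$ and use the sublinearity of $\varphi$. The terms in $|\mu-\mu'|_2^2$ cancel. Since $r|\Delta_i|_1^2\le\nu^2|\Delta_i|_2^2$, we obtain
$$f(x;\bar Z)\le\lambda f_j^A(a)+(1-\lambda)f_j^B(b)+\gamma\,\frac{\nu^2K^2}{4\varepsilon}\sum_{i<j}|\Delta_i|_2^2 .$$
By linearity, the columns of $\bar Z$ are the vectors $z_s(\bar q_i)$. Hence $f_j^M(x)\le f(x;\bar Z)+K\sum_{i<j}|D_i|_1$, and so
$$f_j^M(x)+w\cdot x\le\bar q_j(w)+\rho_j .$$
As also $\bar q_j(w)\ge-4$, this proves (3.6).

Now use the identity
$$\lambda H(t)+(1-\lambda)H(t')=H(\lambda t+(1-\lambda)t')+\frac{\gamma(t-t')^2}{4R}$$
together with (3.4)–(3.6):
$$\begin{aligned}
\lambda\Psi(A)+(1-\lambda)\Psi(B)-\Psi(M)
&\ge\sum_j\beta^j\Bigl(\frac{\gamma}{4R}|\Delta_j|_2^2+\frac12|D_j|_1-2\nu\rho_j\Bigr)\\
&\ge\sum_j\beta^j\Bigl[\gamma\Bigl(\frac1{4R}-\frac{\nu^3K^2\beta}{\varepsilon}\Bigr)|\Delta_j|_2^2+\Bigl(\frac12-4\nu K\beta\Bigr)|D_j|_1\Bigr].
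\end{aligned}$$
By the choice of $\beta$, the first coefficient is zero and the second is positive. $\square$

**Proposition 3.4.** *Let $A,B\in\mathcal K_-$, where $B\subset Q$ is the convex hull of at most $m$ points. If $A\le_C^{(5)}B$ and $I(B,A)\ge4\varepsilon$, then $\Psi(B)-\Psi(A)\ge\beta^{m+1}$.*

*Proof.* Write $B=\operatorname{conv}E$ with $|E|\le m$, and note that $B\subset[-1,0]^d$.

We first show by induction that $f_j^B\ge-1$ on $B$. This is clear for $j=1$. If it holds up to $j$, then $q_i^B\ge-3$ for $i\le j$, so the truncation at $-4$ in (3.3) is inactive. By Proposition 3.1(1), the columns of $Z_{j+1}^B$ lie in the convex set $B-C$. Hence $f_{j+1}^B(a)\ge\min_{b\in B}\varphi(a-b)\ge-1$ for $a\in B$.

Next we show that
$$\max_Bf_{m+1}^B\le3\varepsilon. \tag{3.7}$$
For each $j\le m$, Proposition 3.1(2) gives $a_j\in E$ with
$$f_j^B(a_j)\ge\max_Bf_j^B-\varepsilon,\qquad f_i^B(a_j)\le2\varepsilon\quad\text{for all }i>j.$$
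Suppose that (3.7) fails. Since $f_2^B\ge\dots\ge f_{m+1}^B$, we have $f_j^B(a_j)>2\varepsilon$ for $2\le j\le m$. Thus $a_1,\dots,a_m$ are distinct and exhaust $E$. Then $f_{m+1}^B\le2\varepsilon$ on $E$, and hence on $B$, a contradiction.

Finally, let $D:=\max_j|q_j^B-q_j^A|_1$. If $D<1$, then $q_j^A>-4$ for all $j$, so the truncation is inactive for $A$ too. The columns of $Z_{m+1}^A$ then lie in $A-C$, and (3.1) and (3.7) give
$$4\varepsilon\le I(B,A)\le\max_Bf_{m+1}^A\le3\varepsilon+KD .$$
So $D\ge\varepsilon/K$, and this also holds if $D\ge1$. Proposition 3.2 now gives
$$\Psi(B)-\Psi(A)\ge\frac{\beta^m\varepsilon}{4K}\ge\beta^{m+1}.\qquad\square$$

We can now prove the main theorem. The function in it does not depend on the number of vertices or on the accuracy.

**Theorem 3.5.** *There is a function $\Phi:\mathcal K\to\mathbb R$ with the following properties.*

1. *$\Phi$ is translative and strongly monotone for $\le_C^{(5)}$.*
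2. *$\Phi$ is convex.*
3. *Let $N\ge1$ be an integer, let $A\in\mathcal K$, and let $B\subset2^NQ$ be the convex hull of at most $N$ points. If $A\le_C^{(5)}B$ and $I(B,A)\ge2^{-N}$, then*
$$\Phi(B)-\Phi(A)\ge2^{-c(N+d+\log\kappa)^3},$$
*where $c$ is an absolute positive integer.*
4. *$\Phi(\operatorname{conv}E)$ is computable in polynomial time from a nonempty finite set $E\subset\mathbb Q^d$, using the membership oracle for $C$.*

*Proof.* We first extend $\Psi$ to $\mathcal K$. Put $\tau(A):=I(A,\{0\})$, so that $A-tk\in\mathcal K_-$ exactly when $t\ge\tau(A)$. By Proposition 3.2, $t+\Psi(A-tk)$ is nondecreasing in such $t$. Define
$$\widetilde\Psi(A):=\tau(A)+\Psi(A-\tau(A)k)=\min_{t\ge\tau(A)}\{t+\Psi(A-tk)\}.$$
This function is translative. It is convex by Proposition 3.3, since $t=\lambda\tau(A)+(1-\lambda)\tau(B)$ is admissible for $\lambda A+(1-\lambda)B$. If $A\le_C^{(5)}B$, then $t=\tau(B)$ is admissible for $A$, and so
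$$\widetilde\Psi(B)-\widetilde\Psi(A)\ge\Psi(B-\tau(B)k)-\Psi(A-\tau(B)k)\ge0. \tag{3.8}$$

For $N\ge1$, put $\alpha_N:=2^{N+1}\kappa$. Let $\widetilde\Psi_N$ and $\beta_N$ correspond to $m=N$ and $\varepsilon=2^{-N}/(4\alpha_N)$, and define
$$\Phi_N(A):=\alpha_N\bigl(\widetilde\Psi_N(A/\alpha_N)-\widetilde\Psi_N(\{0\})\bigr).$$
Enumerate the rational polytopes as $V_1,V_2,\dots$, by reading the binary digits of $i$ as a list of points and putting $V_i=\{0\}$ for invalid codes. Define
$$\Phi_0(A):=\sum_{i\ge1}2^{-i}\bigl(I(A,V_i)-I(\{0\},V_i)\bigr),\qquad \Phi:=\sum_{N\ge0}2^{-N-1}\Phi_N .$$
Each $\Phi_N$, and each bracket in $\Phi_0$, is monotone, translative and convex, and vanishes at $\{0\}$. Its modulus at $A$ is therefore at most $\kappa\max_{a\in A}\|a\|$. Thus both series converge, and $\Phi$ is monotone, translative and convex.

Suppose that $A\le_C^{(5)}B$ and $I(B,A)>0$. Since $I(A,A)\le0$, every $V_i$ close enough to $A$ satisfies $I(A,V_i)<I(B,V_i)$. Hence $\Phi_0(A)<\Phi_0(B)$. This completes (1) and (2).

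For (3), put $A':=A/\alpha_N$ and $B':=B/\alpha_N$. Then $B'\subset Q/(2\kappa)$ and $|\tau(B')|\le1/2$, so $B'-\tau(B')k\subset Q$. Also $I(B',A')\ge4\varepsilon$. By (3.8) and Proposition 3.4,
$$\Phi(B)-\Phi(A)\ge2^{-N-1}\alpha_N\beta_N^{N+1}\ge\beta_N^{N+1}.$$
The definitions give $\log(1/\beta_N)=O(N+d\log(2dN)+\log\kappa)$, which proves (3).

For (4), the bound on the moduli shows that polynomially many terms of each series suffice for accuracy $2^{-L}$. Each $I(\operatorname{conv}E,V_i)$ is a maximum over $E$ of minima of convex functions on a simplex, so it is computable in polynomial time. It remains to evaluate $\widetilde\Psi_N(A)$ for $A=\operatorname{conv}E$ in time which is also polynomial in $N$. All its parameters have polynomial bit length.

Let $\xi$ be a negative power of 2, and find a rational $t\in[\tau(A),\tau(A)+\xi]$ by bisection. By Proposition 3.2, $t+\Psi(A-tk)$ is within $\xi$ of $\widetilde\Psi_N(A)$. Run the recursion (3.3) for $A-tk$. Each maximum is attained on $E-tk$, and each value (3.2) is the minimum of a convex function on a simplex. Compute each entry of $q_j$ within $\xi$ from the previously computed entries, as a multiple of $\xi$. By (3.1), the largest error $\xi_j$ at stage $j$ satisfies
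$$\xi_1\le\xi,\qquad \xi_j\le\xi+\nu K\max_{i<j}\xi_i,$$
so $\xi_j\le\xi(2\nu K)^N$. Hence a polynomial value of $\log(1/\xi)$ gives the required accuracy. The computed entries then have modulus at most $R+1$, so all intermediate numbers have polynomial length. $\square$

For $C=\mathbb R^d_+$ and polytopes $A,B$ with rational vertices, $I(B,A)$ is a maximum of values of linear programs. If positive, it is at least $2^{-N}$ for an $N$ polynomial in the input length. Thus polynomially many digits of $\Phi$ reveal *every* strict improvement between such polytopes.

We turn to a concave function, using a duality of the kind studied in [14]. Let $U:=\{u\in C^*\mid u\cdot k=1\}$. Let $\mathcal H$ be the family of sets
$$P=\{z\mid u\cdot z\le t\ \text{ for all }(u,t)\in W\}, \tag{3.9}$$
where $W\subset U\times\mathbb R$ is nonempty, compact and convex. This family contains $A-C$ for every $A\in\mathcal K$, and every nonempty polyhedron $P\neq\mathbb R^d$ with $P-C=P$. On $\mathcal H$, the relation $\le_C^{(5)}$ is inclusion.

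**Theorem 3.6.** *There is a function $\Gamma:\mathcal H\to\mathbb R$ with the following properties, for $P,P',P''\in\mathcal H$.*

1. *$\Gamma$ is translative, and $P\subsetneq P'$ implies $\Gamma(P)<\Gamma(P')$.*
2. *If $\lambda\in(0,1)$ and $\lambda P+(1-\lambda)P'\subset P''$, then $\Gamma(P'')\ge\lambda\Gamma(P)+(1-\lambda)\Gamma(P')$.*
3. *Let $P$ be defined by at most $N$ inequalities $u_i\cdot z\le t_i$ with $u_i\in U$ and $\|u_i\|,|t_i|\le2^N$. If $P\subset P'$ and a point of $P'\cap2^NQ$ violates one of them by at least $2^{-N}$, then $\Gamma(P')-\Gamma(P)\ge2^{-c'(N+d)^3}$, where $c'$ is an absolute constant.*
4. *$\Gamma(P)$ is computable in polynomial time from a finite list of rational inequalities with normals in $U$ which defines $P$.*

*Proof.* Let $P$ be given by (3.9), and put $W^\uparrow:=W+\{0\}\times\mathbb R_+$. We claim that, for $u_0\in U$, the inequality $u_0\cdot z\le t_0$ is valid on $P$ exactly when $(u_0,t_0)\in W^\uparrow$. One direction is clear. If $(u_0,t_0)\notin W^\uparrow$, separation gives $z$ and $\alpha\ge0$ with
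$$u_0\cdot z-\alpha t_0>\max_{(u,t)\in W}(u\cdot z-\alpha t).$$
By compactness we may take $\alpha>0$, and then $\alpha=1$. After subtracting a multiple of $k$ from $z$, the right side is zero. Then $z\in P$ and $u_0\cdot z>t_0$, which proves the claim.

Order $\mathbb R^{2d+1}$ by its nonnegative orthant, and let $\preceq$ be the corresponding relation of type (5). Let $\Phi'$ be the function of Theorem 3.5 for this cone, and put $J(u,t):=(u,-u,-t)$. If $W,W'$ define $P,P'$, the claim shows that
$$P\subset P'\iff W'\subset W^\uparrow\iff JW'\preceq JW.$$
Hence $G(P):=-\Phi'(JW)$ is well defined and strictly increasing under inclusion.

Under the assumption of (2), let $W''$ define $P''$. Each $(u,t)\in W''$ satisfies
$$\lambda\sup_{z\in P}u\cdot z+(1-\lambda)\sup_{z\in P'}u\cdot z\le t.$$
By the claim, $JW''\preceq\lambda JW+(1-\lambda)JW'$. So $G$ has property (2).

The set $P+tk$ is defined by $W+(0,t)$. Since $\Phi'$ is monotone and translative, $G(P+tk)\le G(P)+t$ for $t\ge0$. Put $S(P):=\max\{t\mid tk\in P\}$ and
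$$\Gamma(P):=S(P)+G(P-S(P)k)=\max_{t\le S(P)}\{t+G(P-tk)\}.$$
Then $\Gamma$ is translative. Property (2) follows by using $t=\lambda S(P)+(1-\lambda)S(P')$ for $P''$. For $P\subset P'$, using $t=S(P)$ for $P'$ gives
$$\Gamma(P')-\Gamma(P)\ge G(P'-S(P)k)-G(P-S(P)k), \tag{3.10}$$
which proves (1).

For a polyhedron we take $W=\operatorname{conv}\{(u_i,t_i)\}$, and then $S(P)=\min_it_i$. So (4) follows from Theorem 3.5(4).

For (3), translate both sets by $-S(P)k$. Afterwards $|t_i|\le2^{N+1}$, and there are $i$ and $z\in P'\cap2^{N+1}Q$ with $u_i\cdot z-t_i\ge2^{-N}$. Let $\rho:=I(JW,JW')$, computed in $\mathbb R^{2d+1}$. Some $(u,t)\in W'$ satisfies $\|u-u_i\|\le\rho$ and $t\le t_i+\rho$. As $u\cdot z\le t$,
$$2^{-N}\le u_i\cdot z-t_i\le\rho(|z|_1+1)\le\rho\, d\,2^{N+2}.$$
Apply Theorem 3.5(3) to $JW'\preceq JW$, with $2N+d+2$ in place of $N$, and use (3.10). $\square$

**Remark 3.7.** The map $z\mapsto(z,-z)$ turns inclusion into the relation of type (5) for $\mathbb R^{2d}_+$. Thus Theorem 3.5 also gives a convex function on $\mathcal K$ which is strictly increasing under inclusion, with the corresponding gap and running time on polytopes given by vertices. For these purposes it can replace the mean width.

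**Remark 3.8.** Two restrictions in Theorem 3.5 cannot simply be dropped.

First, suppose that a convex, strongly monotone function is defined on all nonempty compact sets. It takes equal values at $A$ and $(A+A)/2\supset A$. Hence $(A+A)/2\subset A-C$, which forces $A-C$ to be convex.

Second, suppose that for the orthants some monotone function is computable in polynomial time on linear images of polytopes given by inequalities. Suppose also that it separates comparable inequivalent pairs by $2^{-\mathrm{poly}}$ in terms of the description length. Let $P$ be a polytope given by inequalities and $V$ one given by vertices. Both $V$ and $\operatorname{conv}(P\cup V)$ have short descriptions of this kind. Comparing their images under $z\mapsto(z,-z)$ would decide whether $P\subset V$. That problem is coNP-complete [8], so we would have $\mathrm P=\mathrm{NP}$.

## 4. Set-valued Ky Fan minimax inequality

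We use the scalar inequality in the following form.

**Theorem 4.1** ([7]; see [17, Theorem 4.1])**.** *Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $h:X\times X\to\mathbb R$ be lower semicontinuous in the first variable and quasi concave in the second, with $h(x,x)\le0$ for all $x$. Then some $\bar x\in X$ satisfies $h(\bar x,y)\le0$ for all $y\in X$.*

**Definition 4.2.** Let $F:X\times X\to\mathcal K$, $j\in\{3,5\}$ and $\delta\ge0$. A point $\bar x\in X$ is a *$\delta$-efficient solution of type $(j)$* if, for every $y\in X$,
$$F(\bar x,\bar x)\le_C^{(j)}F(\bar x,y)\quad\text{implies}\quad F(\bar x,y)\le_C^{(j)}F(\bar x,\bar x)+\delta k .$$

For example, let $X=[0,1]$, $C=\mathbb R^2_+$ and $F(x,y)=\{(0,y-x)\}$. Every point satisfies the conclusions of [17, Theorems 4.5 and 4.6], while only the points $\bar x\ge1-\delta$ are $\delta$-efficient.

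For $A\in\mathcal K$, put
$$\Lambda_3(A):=-\Phi(-A),\qquad\Lambda_5(A):=\Gamma(A-C).$$
By Theorems 3.5 and 3.6, $\Lambda_j$ is translative, concave and strongly monotone for $\le_C^{(j)}$.

**Theorem 4.3.** *Let $X$ be as in Theorem 4.1 and let $j\in\{3,5\}$. Suppose that $F:X\times X\to\mathcal K$ is continuous for the Hausdorff distance and that each $F(x,\cdot)$ is type $(j)$ naturally quasi $C$-concave. Then a $0$-efficient solution of type $(j)$ exists.*

*Proof.* The function $h:=\Lambda_j\circ F$ is continuous. It is quasi concave in $y$ because $\Lambda_j$ is monotone and concave. Theorem 4.1, applied to $h(x,y)-h(x,x)$, gives $\bar x$ with $h(\bar x,y)\le h(\bar x,\bar x)$ for all $y$. Strong monotonicity finishes the proof. $\square$

Existence alone could also be proved by integrating support functions. The functions of Section 3 allow us, in addition, to determine the cost of finding a solution.

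We use two facts about the class PPAD of [20]. The first concerns self-maps of $[0,1]^n$ which can be evaluated exactly at rational points in polynomial time and have Lipschitz constants of polynomial bit length. Finding a point which such a map moves by at most $2^{-L}$ is in PPAD [6, Section 2]. The second is that finding a $2^{-\ell}$-approximate symmetric Nash equilibrium of a symmetric bimatrix game is PPAD-hard, by [3] and the usual symmetrization. For related membership results on scalar concave games, see [21].

**Theorem 4.4.** *Let $C=\mathbb R^d_+$, let $X$ be the standard simplex in $\mathbb R^n$, and let*
$$F(x,y):=\operatorname{conv}\Bigl\{\sum_{i,j=1}^nx_iy_j\,g^{ij}_s\ \Bigm|\ s=1,\dots,m\Bigr\},$$
*where the $g_s^{ij}\in[0,1]^d$ are rational. The input consists of these vectors and a positive integer $\ell$ in unary, with $n,m,d$ all variable.*

1. *Finding a $2^{-\ell}$-efficient solution of type $(3)$ reduces in polynomial time to a problem in PPAD. It is PPAD-hard already for $d=m=1$.*
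2. *If $F$ does not depend on $x$, such a solution can be found in polynomial time.*

*In both cases there is $\zeta>0$, with $\log(1/\zeta)$ polynomial in $m,d,\ell$, such that the solution $\bar x$ obtained satisfies, for all $y\in X$,*
$$F(\bar x,\bar x)\le_C^{(3)}F(\bar x,y)+\zeta k\quad\text{implies}\quad F(\bar x,y)\le_C^{(3)}F(\bar x,\bar x)+2^{-\ell}k. \tag{4.1}$$

*Proof.* Put $h:=\Lambda_3\circ F$, which is defined on all of $\mathbb R^n\times\mathbb R^n$. By Theorem 3.5(4), it is computable in polynomial time. It is concave in $y$, because
$$F(x,\lambda y+(1-\lambda)y')\subset\lambda F(x,y)+(1-\lambda)F(x,y').$$
Since $\Lambda_3$ is $1$-Lipschitz, on $X\times X$ we have
$$|h(x,y)-h(x',y')|\le|x-x'|_1+|y-y'|_1 .$$

Let $N:=\max\{m,\ell\}$ and $\zeta:=\frac13\,2^{-c(N+d)^3}$. We claim that (4.1) follows from
$$h(\bar x,y)\le h(\bar x,\bar x)+\zeta\qquad\text{for all }y\in X. \tag{4.2}$$
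Indeed, put $A:=F(\bar x,\bar x)$ and $B:=F(\bar x,y)+\zeta k$, and suppose that $A\le_C^{(3)}B$. Then $-B\le_C^{(5)}-A$, and (4.2) gives $\Phi(-A)-\Phi(-B)\le2\zeta$. The set $-A\subset Q$ is the convex hull of at most $N$ points. By Theorem 3.5(3), $I(-A,-B)<2^{-N}$. Thus $B\le_C^{(3)}A+2^{-\ell}k$, which proves (4.1).

If $F$ does not depend on $x$, the ellipsoid method yields (4.2). This proves (2).

In general, for $x\in X$ let $y(x)$ be the maximizer over $X$ of
$$O_x(y):=h(x,y)-|y-x|_2^2 .$$
Strong concavity gives
$$O_x(y(x))-O_x(y)\ge|y-y(x)|_2^2\qquad(y\in X). \tag{4.3}$$
So $y(x)$ is computable in polynomial time by the ellipsoid method. For $x,x'\in X$ we have $|O_x-O_{x'}|\le4n|x-x'|_2$ on $X$. Adding (4.3) for $x$ and for $x'$ therefore yields
$$|y(x)-y(x')|_2^2\le4n|x-x'|_2 . \tag{4.4}$$
The optimality of $y(x)$ along the segment towards $y\in X$ gives
$$h(x,y)\le h(x,y(x))+2(y(x)-x)\cdot(y-y(x))\le h(x,x)+4n|y(x)-x|_2 .$$
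Hence (4.2) holds whenever $|y(\bar x)-\bar x|_2\le\rho:=\zeta/(4n)$.

Let $\pi$ be the Euclidean projection onto $X$. It is nonexpansive and exactly computable in polynomial time at rational points. Take the standard triangulation of a grid in $[0,1]^n$, and interpolate rational approximations in $[0,1]^n$ of the values of $y\circ\pi$ at its vertices. By (4.4), a mesh and an accuracy of polynomial bit length make this interpolant uniformly $\rho/2$-close to $y\circ\pi$ in the Euclidean norm.

The interpolant can be evaluated exactly in polynomial time, since only $n+1$ vertices are needed at each point. Its Lipschitz constant has polynomial bit length. Finding a point $x$ which it moves by at most $\rho/2$ is therefore in PPAD. For $\bar x:=\pi(x)$ we get
$$|y(\bar x)-\bar x|_2=|\pi(y(\bar x))-\pi(x)|_2\le|y(\bar x)-x|_2\le\rho .$$
This completes the reduction.

For $d=m=1$, Definition 4.2 says that
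$$\sum_{i,j}\bar x_iy_jg^{ij}_1\le\sum_{i,j}\bar x_i\bar x_jg_1^{ij}+2^{-\ell}\qquad\text{for all }y\in X.$$
This is the approximate symmetric Nash equilibrium problem, which is PPAD-hard. $\square$

**Remark 4.5.** The case $d=m=1$ of Theorem 4.4 is the scalar bilinear Ky Fan inequality. Thus allowing arbitrarily many criteria and scenarios, and requiring approximate efficiency instead of weak efficiency, adds only polynomial overhead.

Two questions remain open here. We do not know whether the gap in Theorem 3.5(3) can be made polynomial in the size of the improvement and in the reciprocals of the dimension and the number of vertices, for polytopes in $Q$ and $C=\mathbb R^d_+$. Nor do we know whether a concave function as in Theorem 3.6 can be evaluated in polynomial time from vertices.
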